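# Sharp Rates for Mean Solutions of Approximate Linear Programs on Continuous State-Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programming turns a Markov decision process (MDP) into a linear program (LP) with one constraint per state-action pair. For finitely many constraints, Jiang, Ye and Zong (2025) obtain from $N$ samples a solution whose mean is $\widetilde O(1/N)$-optimal and $\widetilde O(1/N)$-feasible. We determine the best possible guarantee of this kind when the state-action space is continuous. Near every nondegenerate instance with noisy transitions and Hölder smoothness $\beta>2$, the minimax error of the mean of a bounded output is
$$\Theta\big(N^{-(\beta-\iota)/2}(\log N)^{-(\beta+\iota)/2}\big).$$
The index $\iota\in\{0,1\}$ is found by counting binding constraints. When $\iota=1$, which already happens with two states and an interval of actions, the rate $\widetilde O(1/N)$ is attainable if and only if $\beta\ge3$. Below this threshold every algorithm fails to attain it on a generic instance, even with instance-dependent constants. Above the threshold our algorithm is polynomially faster.

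## 1. Introduction

Many control problems have continuous states or actions. A standard way to treat them is to represent the value function by a few basis functions and to choose the weights by an approximate linear program, or ALP (de Farias and Van Roy 2003). When the transition kernel is unknown, the constraints of the ALP must be learned from a simulator.

Jiang, Ye and Zong (2025) show that this learning problem admits a rate faster than $N^{-1/2}$ if accuracy is measured at the *mean* of the output. Their method identifies an optimal basis and then repeatedly resolves the corresponding linear system, with mean error $\widetilde O(C_{\rm inst}/N)$. They reach infinite state-action spaces by first sampling finitely many constraints. However, the gap and the constants in the resulting bound belong to the sampled program, which changes with the target accuracy. This leaves open which rate is possible for one fixed continuous problem. We answer this question with matching lower and upper bounds.

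### 1.1. Main Results and Contributions

Let the state-action space have dimension $m$. Suppose that there are $d$ basis functions and that $p$ constraints bind at the optimum. Nondegeneracy forces $p\le d\le p(m+1)$, and the rate depends on whether the second inequality is strict.

| Instance | Minimax error of the mean output | Is $\widetilde O(1/N)$ attainable? |
|---|---|---|
| $d<p(m+1)$, written $\iota=1$ | $N^{-(\beta-1)/2}(\log N)^{-(\beta+1)/2}$ | if and only if $\beta\ge3$ |
| $d=p(m+1)$, written $\iota=0$ | $(N\log N)^{-\beta/2}$ | for all $\beta>2$ |

**A lower bound at every instance.** Theorem 1 covers all adaptive algorithms and holds in arbitrarily small neighborhoods of the instance. It applies even if only the optimal value is requested. With no restriction on the size of the output, the error is still $\Omega(N^{-\beta})$. Corollary 1 turns the minimax bound into a statement about fixed instances.

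**A matching algorithm.** Theorem 2 attains the lower bound, including its logarithmic factor. The algorithm works with a basis that contains tangency conditions as well as binding constraints. It uses signed weights to sharpen the estimated positions of the binding constraints, and then removes the remaining bias by combining finite differences of many widths.

**Comparison to Jiang, Ye and Zong (2025).** We keep their sampling model, their norm bound on the output and their mean criterion. Their Corollary 2 bounds the number of queries for infinite spaces by $\widetilde O(1/(\Delta_{\rm id}^2\epsilon)+d_2C_{\rm inst}/\epsilon)$, where $\Delta_{\rm id}$ is an identification margin and $d_2$ is the basis size. For $\iota=1$ we show that the true dependence on the accuracy is $\widetilde\Theta(\epsilon^{-2/(\beta-1)})$. Thus no algorithm has such a bound with constants independent of $\epsilon$ when $\beta<3$. As $\beta\downarrow2$, the optimal exponent tends to that of their gap-free $N^{-1/2}$ guarantee. Our lower bound does not contradict their theorems for a fixed finite LP.

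### 1.2. Related Works

Three lines of research are close to ours.

**LP methods with unknown constraints.** Resolving methods with instance-dependent guarantees have also been developed for tabular constrained MDPs (Jiang and Ye 2024) and bilinear saddle-point problems (Jiang and Zhang 2026). Both settings have finitely many bases. Zong and Jiang (2026) study regret in online semi-infinite LPs, where the data arrive as columns. Our nondegeneracy condition and Lemma 1 follow the classical local reduction of semi-infinite programs (Hettich and Kortanek 1993).

**Estimating an extremum from noisy queries.** With adaptive queries, the maximizer of a $\beta$-smooth function can be estimated at the optimal rate $N^{-(\beta-1)/(2\beta)}$ (Chen 1988, Polyak and Tsybakov 1990). Its maximum can be estimated at the optimal rate $N^{-1/2}$ (Belitser, Ghosal and van Zanten 2012). These results concern the error of one realization, and our pilot stage is of this type. To our knowledge, the optimal bias under Hölder smoothness had not been determined for this problem or for semi-infinite LPs.

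**Bias and polynomial approximation.** Approximating a functional by a polynomial of logarithmic degree is an idea of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Valiant and Valiant (2011) use localized Chebyshev kernels for a similar purpose. For a *known* smooth function of finitely many probabilities, the exponents $\beta/2$ and $\beta$ are familiar from bias correction (Jiao and Han 2020) and Bernoulli factories (Holtz, Nazarov and Peres 2011, Taylor 2026). In our problem, both the function and the point at which it matters are unknown. Our product estimator uses the truncation of Smolyak (1963). Related truncations appear in functional estimation (Kerkyacharian and Picard 1996, Robins et al. 2008).

## 2. Preliminaries

The state-action pairs $z=(s,a)$ form a compact set $\mathcal Z\subset\mathbb R^m$. Discrete coordinates are represented by disjoint copies of the continuous part. The cost $c$, the discount factor $\gamma\in(0,1)$ and the features $\phi(s)\in[0,1]^d$ are known. We assume $d\ge2$ and $\phi_1\equiv1$. For a known probability measure $\mu$ on states and a transition kernel $P$, put
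$$r=\int\phi\,d\mu,\qquad A_P(z)=\phi(s)-\gamma\int\phi(s')\,P(ds'\mid z).$$
The ALP is
$$V(P)=\sup\{r^\top x:\ A_P(z)^\top x\le c(z)\ \text{ for all } z\in\mathcal Z\}.$$

**Assumption 1 (Generative Model).** A query at $z$ returns an independent draw from $P(\cdot\mid z)$. An algorithm makes at most $N$ queries, which may be adaptive and randomized.

We combine objective shortfall and constraint violation in the residual
$$\operatorname{Res}_P(x)=\max\Big\{0,\ V(P)-r^\top x,\ \max_{z\in\mathcal Z}\big(A_P(z)^\top x-c(z)\big)\Big\}.$$
This function is convex and Lipschitz. Following Jiang, Ye and Zong (2025), an algorithm returns $\hat x$ with $\|\hat x\|_1\le C$, and its error is $\operatorname{Res}_P(\mathbb E_P\hat x)$.

Fix $\beta>2$ and let $\ell=\lceil\beta\rceil-1$. The space $C^\beta$ consists of functions with bounded derivatives up to order $\ell$ whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder. Functions on $\mathcal Z$ are restrictions of functions on $\mathbb R^m$, with the least norm of an extension. We write $|\cdot|$ for Euclidean and operator norms, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for $q\ge2$.

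Constants in $\lesssim$ and $O(\cdot)$, and generic constants $K$, may depend on the fixed problem data. They never depend on $N$ or on the unknown kernel. Throughout, $N$ is sufficiently large.

### 2.1. Nondegenerate Instances

Let $P_0$ be a reference kernel and write $A_0=A_{P_0}$.

**Assumption 2 (Nondegeneracy).** The functions $A_0$ and $c$ lie in $C^\beta$, and there is a feasible $x^0$ with the following properties.

1. The slack $c-A_0^\top x^0$ vanishes at exactly $p$ points $z_1^0,\dots,z_p^0$. These *contact points* are interior, and the slack has a positive definite Hessian at each.
2. The vectors $A_0(z_i^0)$ are linearly independent, and $r=\sum_iy_i^0A_0(z_i^0)$ with all $y_i^0>0$.
3. The vectors $A_0(z_i^0)$ and $\partial_jA_0(z_i^0)$, for $i\le p$ and $j\le m$, span $\mathbb R^d$.

These conditions make $x^0$ the unique optimum. Fix small disjoint closed balls $U_i\subset\operatorname{int}\mathcal Z$ centered at the contact points, and let $U$ be their union. The next assumption is needed only for the lower bound.

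**Assumption 3 (Noise).** Let $\tilde\phi=(\phi_2,\dots,\phi_d)$. The covariance $\Gamma(z)$ of $\tilde\phi(s')$ under $P_0(\cdot\mid z)$ is uniformly positive definite on $U$, and $(x^0_2,\dots,x^0_d)\ne0$.

Set $\iota=0$ if $d=p(m+1)$ and $\iota=1$ otherwise. Our target rate is
$$\epsilon_N=N^{-(\beta-\iota)/2}(\log N)^{-(\beta+\iota)/2}.$$
The index has a simple meaning. If $\iota=0$, the $d$ dual equations $r=\sum_iy_iA_P(z_i)$ determine the contact points. If $\iota=1$, locating these points also requires first derivatives of $A_P$, which are harder to learn.

**Example 1.** Take $\gamma=1/2$ and $\phi(s)=(1,s)$. Let $\mu$ and every next state be uniform on the state space. In both cases below, $A_0=(1/2,\,s-1/4)$ and all assumptions hold.

- Let $s\in\{0,1\}$, $a\in[-1,1]$ and $c=(s+a^2)/2$. Then $x^0=(1/4,1/2)$, the slack is $a^2/2$, and $y^0=(1,1)$. Here $p=2$ and $\iota=1$.
- Let $s\in[0,1]$, with one action and $c=s^2$. Then $x^0=(0,1)$, the slack is $(s-1/2)^2$, and $y^0=2$. Here $p=1$ and $\iota=0$.

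### 2.2. Reduction to Finitely Many Equations

Define the neighborhood
$$\mathcal P(\Lambda,\eta)=\{P:\ \|A_P-A_0\|_{C^\beta}\le\Lambda,\ \ \|A_P-A_0\|_\infty\le\eta\}.$$
With $\xi=(y,z_1,\dots,z_p)$, define the Lagrangian
$$\mathcal L_P(x,\xi)=r^\top x+\sum_{i=1}^py_i\big(c(z_i)-A_P(z_i)^\top x\big).$$

**Lemma 1.** *Under Assumption 2, for each $\Lambda>0$ there are $\eta>0$ and a ball about $(x^0,\xi^0)$ such that the following hold on $\mathcal P(\Lambda,\eta)$.*

*(a) The function $\mathcal L_P$ has a unique stationary point $(x^P,\xi^P)$ in the ball, and its Hessian there is invertible. The stationary points for $P$ and $P'$ differ by $O(\|A_P-A_{P'}\|_{C^1(U)})$.*

*(b) The kernel $P$ satisfies Assumption 2 with this point, and $V(P)=r^\top x^P=\mathcal L_P(x^P,\xi^P)$.*

*(c) For all $x\in\mathbb R^d$ and $z_i\in U_i$,*
$$|r^\top x-V(P)|\lesssim\operatorname{Res}_P(x)\lesssim\max_i|A_P(z_i)^\top x-c(z_i)|+\max_i|z_i-z_i^P|^2+|x-x^P|^2.$$

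All proofs are in the appendices.

## 3. Lower Bound on the Mean Error

Let $\mathcal X$ be the Banach space of $C^\beta$ functions $f:\mathbb R^m\to\mathbb R^d$ that have first coordinate zero and vanish outside $U$. For $z\in U$, put
$$\chi(z,s')=\Big(0,\ -\gamma^{-1}\Gamma(z)^{-1}\big(\tilde\phi(s')-\mathbb E_{P_0}[\tilde\phi\mid z]\big)\Big),$$
and put $\chi=0$ elsewhere. Define
$$P_f(ds'\mid z)=\big(1+f(z)^\top\chi(z,s')\big)P_0(ds'\mid z).$$
The function $\chi$ is bounded and has conditional mean zero. Hence $P_f$ is a kernel for small $f$, and $A_{P_f}=A_0+f$.

Fix a small open ball $\mathcal X_0\subset\mathcal X$ about zero. We choose it so that these densities lie in $[1/2,3/2]$, Lemma 1 applies, and the last $d-1$ optimal weights never all vanish.

**Theorem 1.** *Under Assumptions 1–3, let $\mathcal O\subset\mathcal X_0$ be nonempty and open. There are $\kappa>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $C\in[1,\infty]$. If an algorithm returns an integrable $\hat V$ with $\mathbb E_{P_f}\hat V^2\le C^2$ for all $f\in\mathcal O$, then*
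$$\sup_{f\in\mathcal O}\big|\mathbb E_{P_f}\hat V-V(P_f)\big|\ \ge\ \kappa\,N^{-(\beta-\iota)/2}\,\min\{N,\log(NC)\}^{-(\beta+\iota)/2}.$$

Taking $\hat V=r^\top\hat x$ and using Lemma 1(c) gives the same bound for $\operatorname{Res}_P(\mathbb E_P\hat x)$. It has order $\epsilon_N$ for fixed $C$, and order $N^{-\beta}$ for $C=\infty$.

The proof adds two perturbations to the constraints. A *tilt*, which is barely detectable from $N$ samples, moves a contact point. A *ripple* of wavelength about $h$ and height about $h^\beta$ lies along the path of that point. The effect of the ripple on the optimal value changes sign many times as the tilt grows. The mean output of any algorithm is close to a low-degree polynomial in the tilt, so it cannot follow these sign changes.

A minimax bound alone leaves room for faster rates whose constants vary with the instance. We can exclude these because Theorem 1 holds on every open set.

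**Corollary 1.** *Under Assumptions 1–3, fix a sequence of algorithms with outputs $\|\hat x_N\|_1\le C<\infty$, and a positive sequence $\delta_N=o(\epsilon_N)$. Then*
$$\{f\in\mathcal X_0:\ \operatorname{Res}_{P_f}(\mathbb E_{P_f}\hat x_N)=O(\delta_N)\}$$
*is meager, even though the constant in $O(\delta_N)$ may depend on $f$. In particular, its complement is dense.*

For $\iota=1$ and $\beta<3$, we may take $\delta_N=N^{-a}$ with $(\beta-1)/2<a<1$. This rules out every guarantee of the form $\widetilde O(C_{\rm inst}/N)$. A countable union of meager sets is meager, so supplying finitely many rational tuning parameters chosen for the instance does not help.

## 4. Our Formal Algorithm

We now work on $\mathcal P(\Lambda,\eta)$ with $\eta$ small, and we fix $C>\|x^0\|_1$. Define a *location variable* $v$ and an equation $F(v)=0$ by
$$v=(x,\xi),\quad F=\nabla\mathcal L_P\quad\text{if }\iota=1;\qquad\qquad v=\xi,\quad F=r-\sum_iy_iA_P(z_i)\quad\text{if }\iota=0.$$
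Lemma 1 supplies a root $v^P$. The Jacobian $H_0$ of $F$ at $v^0$ under $P_0$ is invertible. This follows from Lemma 1(a) if $\iota=1$, and from the spanning condition if $\iota=0$.

Next, select $d-p$ vectors $\partial_jA_0(z_i^0)$ that complete the vectors $A_0(z_i^0)$ to a basis of $\mathbb R^d$. Write $B(v)x=b(v)$ for the square system
$$A_P(z_i)^\top x=c(z_i)\ \ (i\le p),\qquad \partial_jA_P(z_i)^\top x=\partial_jc(z_i)\ \ (\text{selected } (i,j)).$$
Its solution at $v^P$ is $x^P$. We call the two groups of equations *value rows* and *derivative rows*.

Let $\mathcal F$ be the following finite list of functions of $v$. It contains the coordinates of $A_P(z_i)$ and the costs $c(z_i)$. It also contains $\mathcal L_P$ if $\iota=1$, or the coordinates of $F$ if $\iota=0$. Near $v^0$, each $g\in\mathcal F$ has bounded $C^\beta$ norm, and $p$ queries give a bounded unbiased estimate of $g(v)$. Every coordinate of $F$ is some $\partial^\alpha g$ with $|\alpha|=\iota$. Every entry of $(B,b)$ is some $\partial^\alpha g$ with $|\alpha|\le1$.

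Fix a set $\mathcal T$ in the unit ball on which polynomial interpolation of degree $\ell$ is uniquely solvable. Let $\partial_u^\alpha g(v)$ be the $\alpha$-th derivative at $v$ of the interpolant of $g$ on $v+u\mathcal T$. Taylor's theorem gives
$$|\partial_u^\alpha g(v)-\partial^\alpha g(v)|\lesssim u^{\beta-|\alpha|},\qquad|\alpha|\le\ell.\tag{1}$$
A constant number of queries gives an unbiased estimate of $\partial^\alpha_ug(v)$ of size $O(u^{-|\alpha|})$. We call the average of $n$ independent copies an *$n$-sample estimate of width $u$*.

We use the parameters
$$L=\log N,\qquad\sigma=N^{-1/2},\qquad w=\sigma^{1/\beta},\qquad h_0=w^{\beta-\iota}=\sigma w^{-\iota},$$
$$R=(L/N)^{\frac{\beta-\iota}{2\beta}},\qquad h=R/L,\qquad\tau=\frac{\min\{1,\beta-2\}}{4\beta},\qquad q=\lceil2\beta/\tau\rceil.$$
Here $h_0$ is the usual accuracy of locating the contact points, and $h$ is the accuracy we need. They satisfy
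$$h^\beta=\epsilon_N\ge N^{-\beta},\qquad h_0/L\le h\le h_0,\qquad R\le\sqrt L\,h_0,\qquad\max\{w,\,w^{\beta-2},\,h_0/w\}\le N^{-2\tau}.$$

**Algorithm 1 (Pilot).**

1. Starting from $v^0$, take $\lceil L\rceil$ steps $v\leftarrow v-H_0^{-1}Y$. In each step, $Y$ is a fresh $\lceil N/L^2\rceil$-sample estimate of $F(v)$ of width $w$. Call the result $v_1$.
2. For each $g\in\mathcal F$, estimate all derivatives of order at most $\ell$ at $v_1$ in the same way. Let $\hat g$ be the polynomial of degree at most $\ell$ with these derivatives.
3. Define $\hat F,\hat B,\hat b$ by substituting $\hat g$ for $g$. Set $H_1=D\hat F(v_1)$, $B_1=\hat B(v_1)$ and $x_1=B_1^{-1}\hat b(v_1)$.
4. Using at most $N/4$ queries, form a $\Theta(N)$-sample estimate $\bar F$ of $F(v_1)$ of width $(L/N)^{1/(2\beta)}$.

**Algorithm 2 (Weights with optimal mean error).**

1. Run Algorithm 1.
2. Draw a point $\hat v$ and a signed weight $W$ by the procedure of Lemma 3.
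3. With fresh queries near $\hat v$, compute the corrected solution $X$ of Lemma 4.
4. Set $\tilde x=x_1+W(X-x_1)$. Output $\hat x=\tilde x$ if $\|\tilde x\|_1\le C$. Otherwise, or if an earlier step is undefined, output $x^0$.

## 5. Instance-dependent Sample Complexity

We state one lemma for each of the first three steps of Algorithm 2. All three use only Assumptions 1 and 2.

**Lemma 2.** *Algorithm 1 uses at most $N/4+o(N)$ queries. With probability $1-O(N^{-\beta})$, we have $|v_1-v^P|\le L^3h_0$, $|\bar F-F(v_1)|\lesssim R$, $|x_1-x^P|\le N^{-\tau}$ and $|H_1^{-1}|+|B_1^{-1}|\lesssim1$. On the same event, for $|v-v_1|\le w$, $g\in\mathcal F$ and $|\alpha|\le\ell$,*
$$|\partial^\alpha(g-\hat g)(v)|\le L^3w^{\beta-|\alpha|},\qquad|I-H_1^{-1}DF(v)|\le N^{-\tau}.\tag{2}$$

We call the pilot *good* on this event. The next two lemmas are conditional on a good pilot. The first says that, inside expectations, we may act as if the contact points were known to accuracy $h$.

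**Lemma 3.** *At most $N/4$ fresh queries produce $(\hat v,W)$ with $|\hat v-v^P|\le Lh_0$ surely and $\|W\|_q\le N^{\tau/2}$. Moreover, there is a probability measure $\nu$ such that, for all bounded measurable $\Phi$,*
$$\mathbb E[W\Phi(\hat v)]=\int\Phi\,d\nu,\qquad\int|v-v^P|^\beta\,d\nu(v)\lesssim h^\beta.$$

The second says that a location error $t$ need only cost $t^\beta$ in the mean.

**Lemma 4.** *Given $\hat v$ with $t=|\hat v-v^P|\le Lh_0$, $o(N)$ fresh queries produce $X$ with*
$$\operatorname{Res}_P(\mathbb EX)\lesssim t^\beta+h^\beta,\qquad\|X-x_1\|_q\lesssim N^{-\tau}.$$

Together these lemmas give our main result.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\Lambda>0$ and a finite $C>\|x^0\|_1$. For every sufficiently small fixed $\eta>0$, Algorithm 2 uses at most $N$ queries and has error $O(\epsilon_N)$ uniformly on $\mathcal P(\Lambda,\eta)$. If Assumption 3 also holds, then*
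$$\inf_{\hat x:\ \|\hat x\|_1\le C}\ \sup_{P\in\mathcal P(\Lambda,\eta)}\operatorname{Res}_P(\mathbb E_P\hat x)=\Theta(\epsilon_N).$$
*Equivalently, the number of queries needed for error $\epsilon$ is*
$$\Theta\Big(\epsilon^{-2/(\beta-\iota)}\,\big(\log(1/\epsilon)\big)^{-(\beta+\iota)/(\beta-\iota)}\Big).$$

The reference instance plays the role of the identified basis in the finite problem. It can be learned as well.

**Corollary 2.** *Let $\mathcal Q$ be a class of kernels, each satisfying Assumption 2 with an optimum of $\ell_1$ norm below $C$. Suppose that $\{A_P:P\in\mathcal Q\}$ is bounded in $C^\beta$ and closed under uniform limits. Then one algorithm, given only $\mathcal Q$, has error $O(\epsilon_N)$ uniformly on $\mathcal Q$, where $\iota$ is the index of the true kernel.*

## 6. Concluding Remarks

On a continuous state-action space the binding constraints move with the transition kernel. The best mean error is the $\beta$-th power of the resolution at which an algorithm can follow this motion in expectation. The $1/N$ rate of resolving can therefore be improved polynomially for smooth problems, and it is out of reach for rougher problems with $\iota=1$.

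Like the guarantee we study, our results concern the mean output. They do not give the same accuracy for a single realization. We have not optimized the dependence of the constants on the dimensions or the discount factor. Boundary contact points and adaptation to unknown $\beta$ remain open.

## Appendix A. Proof of Lemma 1

**Part (a).** At the reference point the Hessian of the Lagrangian is
$$H=\begin{pmatrix}0&-G\\-G^\top&\Sigma\end{pmatrix},\qquad G=D_\xi\sum_iy_iA_0(z_i).\tag{3}$$
The matrix $G$ has size $d\times p(m+1)$ and rank $d$. The matrix $\Sigma$ is block diagonal. Its $y$-block is zero, and its $z_i$-block is $y_i^0$ times the Hessian of the slack at $z_i^0$.

Suppose that $H(\dot x,\dot\xi)=0$. Then $G\dot\xi=0$ and $\Sigma\dot\xi=G^\top\dot x$, so $\dot\xi^\top\Sigma\dot\xi=0$. Hence every $\dot z_i=0$. Linear independence gives $\dot y=0$, and then $G^\top\dot x=0$ gives $\dot x=0$. Thus $H$ is invertible.

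Since $\beta>2$, the Arzelà–Ascoli theorem shows that $\|A_P-A_0\|_{C^2(U)}\to0$ uniformly on $\mathcal P(\Lambda,\eta)$ as $\eta\to0$. Therefore $\mathrm{id}-H^{-1}\nabla\mathcal L_P$ is a $1/2$-contraction of a fixed small ball into itself, and the Hessian of $\mathcal L_P$ is invertible there. The contractions for $P$ and $P'$ differ by $O(\|A_P-A_{P'}\|_{C^1(U)})$, so their fixed points do too.

**Part (b).** Positivity, independence and spanning are open conditions. By stationarity, the slack $S_P=c-A_P^\top x^P$ and its gradient vanish at each $z_i^P$. For small $\eta$, the slack is uniformly strongly convex on fixed small balls about the $z_i^0$ and uniformly positive outside them. Hence
$$S_P(z)\gtrsim\min_i|z-z_i^P|^2,\qquad z\in\mathcal Z.\tag{4}$$
For $x\in\mathbb R^d$, put $e_i=A_P(z_i^P)^\top x-c(z_i^P)=A_P(z_i^P)^\top(x-x^P)$. The dual equation gives
$$r^\top(x-x^P)=\sum_iy_i^Pe_i.\tag{5}$$
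Thus $x^P$ is feasible and optimal.

**Part (c).** The first inequality follows from (5). For the second, let $z_i^P$ be a contact point nearest to $z$. By (4),
$$A_P(z)^\top x-c(z)\le e_i+K|z-z_i^P|\,|x-x^P|-S_P(z)\le e_i+K|x-x^P|^2.$$
With (5), this gives $\operatorname{Res}_P(x)\lesssim\max_i|e_i|+|x-x^P|^2$. Finally,
$$e_i=A_P(z_i)^\top x-c(z_i)+S_P(z_i)+O(|z_i-z_i^P|\,|x-x^P|),$$
and $0\le S_P(z_i)\lesssim|z_i-z_i^P|^2$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

Fix $f_0\in\mathcal O$. In this appendix, $A$, $(x^\circ,y^\circ,z^\circ)$, $G$ and $\Sigma$ refer to $P_{f_0}$. We set $L=\min\{N,\log(NC)\}$ and define the scales $w,R,h$ afresh. Constants do not depend on $C$.

**Step 1: A perturbation that moves a contact point.** We choose a vector $e$ with $e_1=0$ and $e^\top x^\circ\ne0$, an index $i$, and a homogeneous polynomial $\psi$ of degree $\iota$. Replace $A(z)$ on $U_i$ by $A(z)+\lambda\psi(z-z_i^\circ)e$. By the implicit function theorem, the stationary point is a $C^1$ function $(x(\lambda),\xi(\lambda))$ near $\lambda=0$. Dots denote derivatives at zero. We make our choices so that $\dot z_j\ne0$ for some $j$.

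If $\iota=0$, take $i=1$ and $\psi=1$. Each $A(z_k^\circ)$ has first coordinate $1-\gamma$. Their span therefore meets $\{e_1=0\}$ in dimension $p-1<d-1$. Two proper subspaces cannot cover $\{e_1=0\}$, so we can choose $e$ outside this span with $e^\top x^\circ\ne0$. Differentiating the dual equation gives $G\dot\xi=-y_1^\circ e$. This is impossible if all $\dot z_j$ vanish.

If $\iota=1$, take any admissible $e$ and a nonzero $\xi'\in\ker G$. By linear independence, some $z_i$-component $\zeta$ of $\xi'$ is nonzero. Take $\psi(z)=\zeta^\top z$. Differentiating $\nabla_\xi\mathcal L=0$ shows that $\Sigma\dot\xi-G^\top\dot x$ equals $y_i^\circ(e^\top x^\circ)\zeta$ in the $z_i$-block and zero elsewhere. Therefore
$$\xi'^\top\Sigma\dot\xi=y_i^\circ(e^\top x^\circ)|\zeta|^2\ne0.$$
Since $\Sigma$ acts only on the $z$-blocks, some $\dot z_j$ is nonzero.

**Step 2: The hard family.** Let $\varphi$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Fix $\rho\le1$ so that the ball of radius $2\rho$ about each $z_k^\circ$ lies in $U_k$. For a small constant $\kappa_0$ and a large constant $K_0\ge2$, set
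$$w=\rho(L/N)^{1/(2\beta)},\qquad R=w^{\beta-\iota},\qquad D=\lceil K_0L\rceil,\qquad h=\frac{\kappa_0|\dot z_j|R}{4D},\qquad n=\frac{\dot z_j}{|\dot z_j|}.$$
For $\theta\in[0,1/2]$ and $\omega\in[0,1]$, define
$$f_{\theta,\omega}(z)=f_0(z)+\kappa_0\Big[\theta\,w^\beta(\psi\varphi)\Big(\frac{z-z_i^\circ}{w}\Big)+\omega\,h^\beta\cos\Big(\frac{\pi n^\top(z-z_j^\circ)}{h}\Big)\varphi\Big(\frac{z-z_j^\circ}{\rho}\Big)\Big]e.$$
Both terms in brackets have bounded $C^\beta$ norm, uniformly in $w,h\le1$. Hence all $f_{\theta,\omega}$ lie in $\mathcal O$ for small $\kappa_0$. Write $V(\theta,\omega)$ for their optimal values.

**Step 3: The value oscillates.** Put $\lambda=\kappa_0\theta R$. Within distance $w$ of $z_i^\circ$, the tilt equals $\lambda\psi(z-z_i^\circ)e$. Also $|z_i(\lambda)-z_i^\circ|\le K\kappa_0R<w$. By uniqueness, the stationary point for $f_{\theta,0}$ is $(x(\lambda),\xi(\lambda))$.

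As $\theta$ runs from $0$ to $1/2$, the quantity $n^\top(z_j(\lambda)-z_j^\circ)$ increases from $0$ to at least $\kappa_0|\dot z_j|R/4=Dh$. Choose $\theta_0<\dots<\theta_D$ at which it equals $0,h,\dots,Dh$.

By Lemma 1(a), varying $\omega$ moves the contact points by at most $K\kappa_0h^{\beta-1}\le h/3$. By Lemma 1(b) and stationarity,
$$\partial_\omega V(\theta,\omega)=-\kappa_0h^\beta\,y_j\,(e^\top x)\cos\big(\pi n^\top(z_j-z_j^\circ)/h\big),$$
evaluated at the stationary point for $f_{\theta,\omega}$. For small $\kappa_0$, the factor $y_je^\top x$ has a fixed sign and is bounded away from zero. At $\theta=\theta_k$, the cosine has sign $(-1)^k$ and modulus at least $1/2$. Consequently,
$$\text{the numbers }V(\theta_k,1)-V(\theta_k,0),\ \ 0\le k\le D,\ \text{ alternate in sign and have modulus}\gtrsim h^\beta.\tag{6}$$

**Step 4: The mean output is nearly a polynomial.** We may assume that exactly $N$ queries are made. Fix $\omega$. The likelihood ratio of the transcript under $f_{\theta,\omega}$ to that under $f_{0,\omega}$ is $\prod_{t=1}^N(1+\theta Z_t)$. Here $Z_t$ depends only on the $t$-th query and its answer, and $|Z_t|\le Kw^\beta$. Under $f_{0,\omega}$ it has mean zero given the past. The mean output is thus the polynomial
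$$M_\omega(\theta)=\mathbb E_{0,\omega}\Big[\hat V\prod_{t=1}^N(1+\theta Z_t)\Big].$$
For complex $\theta$ with $|\theta|=1$, successive conditioning gives
$$\mathbb E_{0,\omega}\prod_t|1+\theta Z_t|^2\le(1+Kw^{2\beta})^N\le e^{KL}.$$

If $L=\log(NC)$, then Cauchy–Schwarz and Cauchy's estimate bound every coefficient of $M_\omega$ by $Ce^{KL}$. Deleting the terms of degree at least $D$ changes $M_\omega$ on $[0,1/2]$ by at most $2^{1-D}Ce^{KL}$. The constant $K$ does not depend on $K_0$, so this is at most $N^{-\beta-1}$ for large $K_0$. If instead $L=N$, then $\deg M_\omega\le N<D$ and nothing is deleted.

**Step 5: Conclusion.** Let $\delta$ be the supremum in Theorem 1. Some polynomial of degree below $D$ is within $2\delta+2N^{-\beta-1}$ of $V(\cdot,1)-V(\cdot,0)$ on $[0,1/2]$. It cannot have $D$ sign changes, so (6) gives
$$\delta+N^{-\beta-1}\gtrsim h^\beta\gtrsim N^{-(\beta-\iota)/2}L^{-(\beta+\iota)/2}\ge N^{-\beta}.$$
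The term $N^{-\beta-1}$ is negligible, and Theorem 1 follows. ∎

**Proof of Corollary 1.** By Lemma 1(c), the set in question lies in the union over $k\in\mathbb N$ of
$$E_k=\{f\in\mathcal X_0:\ |\mathbb E_{P_f}r^\top\hat x_N-V(P_f)|\le k\delta_N\text{ for all }N\ge k\}.$$
The value is continuous in $f$ by Lemma 1. The mean output is also continuous, because the output is bounded and the transcript laws are within total variation $O(N\|f-f'\|_\infty)$. Thus $E_k$ is closed in $\mathcal X_0$. It has empty interior by Theorem 1. The Baire category theorem completes the proof. ∎

## Appendix C. Proof of Lemma 2

Steps 1 and 2 of Algorithm 1 use $O(N/L)$ queries. As in Appendix A, choose a fixed ball about $v^0$ on which $|I-H_0^{-1}DF|\le1/2$ and $B^{-1}$ is bounded. Decrease $\eta$ so that $|v^P-v^0|$ is at most a quarter of its radius.

Steps 1 and 2 form $O(L)$ estimates. By Hoeffding's inequality and (1), an estimate of a derivative of order $k$ has error $O(L^2w^{\beta-k})$, except with conditional probability $2e^{-L^2}$. When all these bounds hold, each iteration satisfies
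$$|v_{\rm new}-v^P|\le\tfrac12|v-v^P|+O(L^2h_0).$$
The iterates therefore stay within half the radius of $v^0$. Since $2^{-L}\le h_0$, we obtain $|v_1-v^P|\le L^3h_0$.

Taylor expansion at $v_1$ gives the first bound in (2). For $|v-v_1|\le w$, it follows that
$$|DF(v)-H_1|\lesssim w^{\min\{1,\beta-2\}}+L^3w^{\beta-2}\lesssim L^3N^{-2\tau}.$$
This bounds $H_1^{-1}$ and gives the second bound in (2). Likewise, $(B_1,\hat b(v_1))$ is within $O(L^3w)$ of $(B(v^P),b(v^P))$. This gives the claims on $B_1$ and $x_1$.

Finally, let $u=(L/N)^{1/(2\beta)}$. Hoeffding's inequality and (1) give $|\bar F-F(v_1)|\lesssim u^{-\iota}\sqrt{L/N}+u^{\beta-\iota}=2R$ with probability $1-O(N^{-\beta})$. ∎

## Appendix D. Proof of Lemma 3

**Step 1: A positive polynomial kernel.** For an integer $D\ge1$, put $k=\lceil\beta\rceil$ and $n=\lfloor D/k\rfloor+1$. Let $\mathsf J(t)$ be the Jackson kernel, proportional to $(\sin(nt/2)/\sin(t/2))^{2k}$ and normalized to have average one on $[-\pi,\pi]$. It is nonnegative, and
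$$\mathsf J(t)=1+2\sum_{j=1}^Da_j\cos jt,\qquad|a_j|\le1.$$
On $[-\pi,\pi]$ we have $\mathsf J(t)\lesssim n\min\{1,(n|t|)^{-2k}\}$. Hence the average of $|t|^\beta\mathsf J(t)$ is $O(D^{-\beta})$.

With $T_j$ the Chebyshev polynomials, define
$$Q_D(\theta,t)=1+2\sum_{j=1}^Da_j\cos(jt)\,T_j(\theta).$$
Then $Q_D(\cos s,t)=\frac12(\mathsf J(t-s)+\mathsf J(t+s))$. For $\theta\in[-1,1]$ and $t$ uniform on $[-\pi,\pi]$, it follows that
$$Q_D(\theta,t)\ge0,\qquad\mathbb E\,Q_D(\theta,t)=1,\qquad\mathbb E\big[Q_D(\theta,t)\,|\cos t-\theta|^\beta\big]\lesssim D^{-\beta}.\tag{7}$$

The Chebyshev recurrence bounds the sum of the absolute coefficients of $T_j$ by $3^j$. The corresponding sum for $Q_D(\cdot,t)$ is therefore at most $9^D$. Suppose that $Y_1,\dots,Y_D$ are independent of each other and of $t$, have mean $\theta$, and satisfy $\|Y_i\|_q\le a$ with $a\ge1$. Replacing each power $\theta^i$ by $Y_1\cdots Y_i$ gives an estimate of $Q_D(\theta,t)$ that is unbiased given $t$. Its $L^q$ norm is at most $(9a)^D$.

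**Step 2: The procedure.** Let $D=2^J$ satisfy $\kappa_1L/2<D\le\kappa_1L$, where $\kappa_1$ is a small constant. Put $u_j=2^{-j}(L/N)^{1/(2\beta)}$ and $D_j=2^{-j}D$ for $0\le j\le J$.

Consider one coordinate $\partial^\alpha g$ of $F$, and let $\bar\theta$ be the matching coordinate of $\bar F$. Define
$$\theta_0=\partial^\alpha_{u_0}g(v_1)-\bar\theta,\qquad\theta_j=\partial^\alpha_{u_j}g(v_1)-\partial^\alpha_{u_{j-1}}g(v_1)\quad(1\le j\le J).$$
By (1) and Lemma 2, $|\theta_j|\le R_j:=K_1R\,2^{-j(\beta-\iota)}$ for a constant $K_1$ that does not depend on $P$.

Using $\lceil N/L\rceil$-sample estimates, we can estimate $\theta_j$ without bias. By Hoeffding's inequality, the $L^q$ error is $O(u_j^{-\iota}\sqrt{L/N})=O(2^{j\iota}R)$. Dividing by $R_j$ gives an unbiased estimate of $\theta_j/R_j$ with $L^q$ norm $O(2^{j\beta})$.

Draw independent uniform angles $t_j$. From $D_j$ fresh copies of the last estimate, form the unbiased estimate $W_j$ of $Q_{D_j}(\theta_j/R_j,t_j)$ described in Step 1. Record the number $\bar\theta+\sum_jR_j\cos t_j$.

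Do this independently for every coordinate. Let $F^\sharp$ be the vector of recorded numbers, let $W$ be the product of all the $W_j$, and set
$$\hat v=v_1-H_1^{-1}F^\sharp.$$

**Step 3: Cost and weight.** The number of queries is $O(\sum_jD_jN/L)=O(\kappa_1N)$. By independence,
$$\log\|W\|_q\lesssim\sum_j(j+1)D_j\lesssim\kappa_1L.$$
For small $\kappa_1$, these quantities are at most $N/4$ and $\tau L/2$, respectively.

**Step 4: Accuracy.** By Lemma 2, $|v_1-H_1^{-1}F(v_1)-v^P|\le N^{-\tau}L^3h_0\le h$. Hence
$$|\hat v-v^P|\lesssim h+|F^\sharp-F(v_1)|.$$
Each coordinate of $F^\sharp-F(v_1)$ equals
$$\sum_{j=0}^JR_j(\cos t_j-\theta_j/R_j)+O(u_J^{\beta-\iota}),\qquad\text{where }u_J^{\beta-\iota}\le R/D.\tag{8}$$
This is always $O(R)$, so $|\hat v-v^P|\le Lh_0$.

Given the angles, the mean of $W$ is the product of the densities $Q_{D_j}(\theta_j/R_j,t_j)$. Let $\nu$ be the law of $\hat v$ when the angles have this product density. Then $\mathbb E[W\Phi(\hat v)]=\int\Phi\,d\nu$. Under this law, (7) and Minkowski's inequality bound the $L^\beta$ norm of (8) by a constant times
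$$\sum_j\frac{R_j}{D_j}+\frac RD\lesssim\frac RD\sum_{j\ge0}2^{-j(\beta-\iota-1)}\lesssim h.$$
The series converges because $\beta-\iota>1$. ∎

## Appendix E. Proof of Lemma 4

We approximate $v^P-\hat v$ by a polynomial in the unknown derivatives at $\hat v$. Estimating all these derivatives at the finest width would be too noisy. We therefore first develop a way to estimate their products.

### E.1. Estimating Products

Consider real quantities determined by $P$, the good pilot and $\hat v$. All bounds below are uniform in these three objects. Estimators may use the pilot and $\hat v$, but they see $P$ only through fresh queries.

For $0\le k\le\ell$, say that $\theta\in\mathcal A_k$ if for every $M\ge0$ there is an $M'$ with the following property. For large $N$ and every $u\in[h_0,w]$, some estimator $Y$ uses at most $N/L^M$ queries and satisfies
$$|\mathbb EY-\theta|\le L^{-M}u^{\beta-k},\qquad\|Y\|_q\le L^{M'}\sigma u^{-k}.\tag{9}$$
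We call $Y$ an estimator at scale $u$ and level $M$. We need four facts.

(i) Each class is closed under sums and under multiplication by bounded known numbers. Also $\mathcal A_{k-1}\subset\mathcal A_k$, because $u\le1$.

(ii) If $\theta\in\mathcal A_k$, then $|\theta|\le L^{M_0}w^{\beta-k}$ for a fixed $M_0$. This follows from (9) with $u=w$ and $M=0$.

(iii) A known number of size $O(L^3h_0)$ lies in $\mathcal A_\iota$, since it is its own estimator.

(iv) For $g\in\mathcal F$ and $|\alpha|=k\le\ell$, we have $\partial^\alpha(g-\hat g)(\hat v)\in\mathcal A_k$. Indeed, take a $\lceil N/L^{M+1}\rceil$-sample estimate of width $uL^{-(M+1)/(\beta-k)}$ and subtract $\partial^\alpha\hat g(\hat v)$. The bias bound follows from (1). The random error is at most a power of $L$ times $\sigma u^{-k}$ in $L^q$. By (2), the quantity itself is at most $L^3\sigma w^{-k}\le L^3\sigma u^{-k}$.

**Claim 1.** *If $\theta\in\mathcal A_k$ with $k\ge1$ and $\theta'\in\mathcal A_\iota$, then $\theta\theta'\in\mathcal A_{k-1}$.*

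*Proof.* Fix $M$ and $u$. Let $M_0$ satisfy (ii) for both quantities, and put $M_1=M+M_0+2$. Choose $w=u_0>\dots>u_J=u$ with successive ratios at most two and $J\le L$.

At level $M_1$, let $Y_j$ estimate $\theta$ at scale $u_j$, and let $Y_j'$ estimate $\theta'$ at scale $uw/u_j\in[u,w]$. Take all these estimators independent, set $Y_{-1}=0$, and define
$$Y=\sum_{j=0}^J(Y_j-Y_{j-1})Y_j'.$$
This uses at most $N/L^M$ queries.

Since $\iota\le k$, we have $\|Y_j'\|_q\le L^{M'}h_0(u_j/u)^\iota\le L^{M'}h_0(u_j/u)^k$. By independence and $h_0\le u$, each summand has $L^q$ norm at most
$$2L^{2M'}\sigma h_0u^{-k}\le2L^{2M'}\sigma u^{-(k-1)}.$$
This gives the norm bound. For the bias, write
$$\mathbb EY-\theta\theta'=(\mathbb EY_J-\theta)\theta'+\sum_{j=0}^J(\mathbb EY_j-\mathbb EY_{j-1})(\mathbb EY_j'-\theta').$$
By (9) and (ii), we have $|\theta'|\le L^{M_0}h_0$ and $|\mathbb EY_j-\mathbb EY_{j-1}|\lesssim L^{M_0}u_j^{\beta-k}$. Moreover,
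$$|\mathbb EY_j'-\theta'|\le L^{-M_1}h_0(u/u_j)^{\beta-\iota}\le L^{-M_1}h_0(u/u_j)^{\beta-k}.$$
Each of the $J+2$ terms is therefore $O(L^{M_0-M_1}h_0u^{\beta-k})$. Their sum is at most $L^{-M}u^{\beta-k+1}$. ∎

In particular, $\mathcal A_\iota$ is closed under products, because $\mathcal A_0\subset\mathcal A_\iota\subset\mathcal A_1$.

For $a=\partial^\alpha g$ with $|\alpha|=k\le1$, put $\hat a=\partial^\alpha\hat g$. Let $E_a(\delta)$ be the Taylor polynomial of $a-\hat a$ at $\hat v$, of degree $\ell-k$. Then
$$(a-\hat a)(\hat v+\delta)=E_a(\delta)+O(|\delta|^{\beta-k}).\tag{10}$$
By (iv), the coefficient of a monomial of degree $j$ in $E_a$ lies in $\mathcal A_{k+j}$. Applying Claim 1 $j$ times shows that
$$E_a(\delta)\in\mathcal A_k\quad\text{whenever all coordinates of }\delta\text{ lie in }\mathcal A_\iota.\tag{11}$$

### E.2. Correcting the Location

Put $\delta^*=v^P-\hat v$ and $T=\lceil\beta/\tau\rceil$. Define the deterministic sequence
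$$\delta_0=0,\qquad\delta_{j+1}=\delta_j-H_1^{-1}\big(\hat F(\hat v+\delta_j)+E_F(\delta_j)\big),$$
where $E_F$ is taken coordinatewise. Every point within $O(Lh_0)$ of $v^P$ is within $w$ of $v_1$. For such points, (2) and (10) give
$$|\delta_{j+1}-\delta^*|\le N^{-\tau}|\delta_j-\delta^*|+K|\delta_j|^{\beta-\iota}.$$
Since $\beta-\iota>1$ and $t=o(1)$, induction gives $|\delta_j-\delta^*|\le t$ and $|\delta_j|\le2t$. Iterating the inequality then gives $|\delta_T-\delta^*|\lesssim N^{-\beta}+t^{\beta-\iota}$.

The known polynomial $\hat F(\hat v+\cdot)$ has bounded coefficients and a constant term of size $O(L^3h_0)$. By (i), (iii), Claim 1 and (11), induction shows that all coordinates of $\delta_1,\dots,\delta_T$ lie in $\mathcal A_\iota$. The number of operations involved does not depend on $N$.

Fix $M=\lceil\beta\rceil+3$. Let $Y^*$ estimate $\delta_T$ coordinatewise at scale $h_0$ and level $M$. Define
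$$\bar\delta=\mathbb EY^*,\qquad\bar v=\hat v+\bar\delta,\qquad s=t+h.$$
Using $\sigma h_0^{-\iota}\le w$ and $h_0/L\le h$, we obtain
$$\|Y^*\|_q\lesssim L^{M'}w,\qquad|\bar\delta-\delta_T|\lesssim L^{-M}h_0^{\beta-\iota},\qquad|\bar v-v^P|\lesssim s^{\beta-\iota}\le s^{\beta/2}.\tag{12}$$
The algorithm does not know $\bar v$, but it can draw independent unbiased estimates of it.

### E.3. Estimating the Basis System

Let $a=\partial^\alpha g$ be an entry of $(B,b)$. Thus $k=|\alpha|$ is zero in value rows and one in derivative rows. By (2) and (10),
$$a(\bar v)=\hat a(\hat v+\bar\delta)+E_a(\delta_T)+O\big(t^{\beta-k}+L^3w^{\beta-k-1}|\bar\delta-\delta_T|\big).$$
By (12) and $w^{\beta-1}\le h_0^\iota$, the remainder is $O(s^\beta)$ for $k=0$ and $O(s^{\beta/2})$ for $k=1$. We estimate the two main terms separately.

The first term is a known polynomial in $\bar\delta$ with bounded coefficients. In each monomial, replace the factors by the corresponding coordinates of independent copies of $Y^*$. The result is unbiased. By (12), it is within $N^{-\tau}$ of $\hat a(v_1)$ in $L^q$.

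The second term lies in $\mathcal A_k$ by (11). We estimate it at level $M$ and at the following scale.

- If $k=0$, take $u=h_0$. The bias is at most $h^\beta$, and the norm is at most $L^{M'}\sigma\le N^{-\tau}$.
- If $k=1$, take $u=h_0^{\beta/(2\beta-2)}$. This lies in $[h_0,w]$ because $\beta>2$ and $h_0\le w^{\beta-1}$. The bias is at most $L^{-M}h_0^{\beta/2}\le h^{\beta/2}$. Since $h_0\ge\sigma$, the norm is at most $L^{M'}\sigma^{(\beta-2)/(2\beta-2)}\le N^{-\tau}$.

Adding the two estimates for every entry gives a random system $(B^{(0)},b^{(0)})$. It is within $O(N^{-\tau})$ of $(B_1,\hat b(v_1))$ in $L^q$. Its mean $(\bar B,\bar b)$ agrees with $(B(\bar v),b(\bar v))$ up to $O(s^\beta)$ in value rows and $O(s^{\beta/2})$ in derivative rows.

In particular, $\bar B^{-1}$ and $\bar x=\bar B^{-1}\bar b$ are bounded. The functions $B$ and $b$ are Lipschitz, so (12) gives $|\bar x-x^P|\lesssim s^{\beta/2}$. The value rows give $|A_P(\bar z_i)^\top\bar x-c(\bar z_i)|\lesssim s^\beta$, where the $\bar z_i$ are the contact coordinates of $\bar v$. Lemma 1(c) now yields
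$$\operatorname{Res}_P(\bar x)\lesssim s^\beta.\tag{13}$$

### E.4. Solving the System in the Mean

Take independent copies $(B^{(i)},b^{(i)})$ for $0\le i\le T$, and return
$$X=\sum_{j=0}^T\Big[\prod_{i=1}^j\big(I-B_1^{-1}B^{(i)}\big)\Big]B_1^{-1}b^{(0)}.$$
Each factor $I-B_1^{-1}B^{(i)}$ has $L^q$ norm $O(N^{-\tau})$. By independence, $\|X-x_1\|_q\lesssim N^{-\tau}$. Independence and the Neumann series also give
$$\mathbb EX=\sum_{j=0}^T(I-B_1^{-1}\bar B)^jB_1^{-1}\bar b=\bar x+O(N^{-\beta}).$$
The residual is Lipschitz, so (13) gives $\operatorname{Res}_P(\mathbb EX)\lesssim t^\beta+h^\beta$. We used a constant number of estimators at level $M$, and hence $o(N)$ queries. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** By Lemmas 2–4, Algorithm 2 uses at most $N/2+o(N)$ queries. Condition on a good pilot, and let $x(v)$ be the mean of $X$ when $\hat v=v$. Given $\hat v$, the variables $W$ and $X$ are independent. Since $\nu$ is a probability measure, Lemma 3 gives
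$$\mathbb E\tilde x=x_1+\int(x(v)-x_1)\,d\nu=\int x(v)\,d\nu.$$
Convexity of the residual and Lemmas 3 and 4 imply
$$\operatorname{Res}_P(\mathbb E\tilde x)\lesssim\int\big(|v-v^P|^\beta+h^\beta\big)\,d\nu\lesssim\epsilon_N.$$

It remains to account for the norm check. The same two lemmas give $\|\tilde x-x_1\|_q\lesssim N^{-\tau/2}$. For small $\eta$, the norm $\|x_1\|_1$ is below $C$ by a fixed margin. Whenever $\hat x\ne\tilde x$, we therefore have $|\tilde x-x_1|\gtrsim1$, and hence $|\hat x-\tilde x|\lesssim|\tilde x-x_1|^q$. Thus
$$\mathbb E|\hat x-\tilde x|\lesssim N^{-q\tau/2}\le N^{-\beta}.$$
A bad pilot has probability $O(N^{-\beta})$, and the residual is bounded on the output ball. Averaging over pilots and using convexity proves the upper bound.

For the lower bound, take a ball $\mathcal O\subset\mathcal X_0$ about zero so small that $P_f\in\mathcal P(\Lambda,\eta)$ for all $f\in\mathcal O$. Apply Theorem 1 to $\hat V=r^\top\hat x$, which is bounded by $\max\{1,C\}$, and use Lemma 1(c). ∎

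**Proof of Corollary 2.** Let $\Lambda>0$ bound the $C^\beta$ diameter of $\{A_P:P\in\mathcal Q\}$. Taking $P\in\mathcal Q$ as the reference instance in Theorem 2 gives a radius $\eta_P$. By Arzelà–Ascoli, the set $\{A_P\}$ is compact in the uniform norm. Cover it by finitely many balls with centers $A_{P_j}$ and radii $\eta_{P_j}/3$.

The functions $A_P$ are uniformly Lipschitz. Hence $N/2$ queries on a fixed finite grid give an estimate $\hat A$ with uniform error at most $\min_j\eta_{P_j}/3$, except with probability $e^{-\Omega(N)}$. Choose $j$ with $\|\hat A-A_{P_j}\|_\infty\le2\eta_{P_j}/3$, and output zero if there is none. When the estimate is accurate, such a $j$ exists and the true kernel lies in the neighborhood of $P_j$ covered by Theorem 2. By Lemma 1(b), the two kernels have the same index $\iota$. Running Algorithm 2 with reference $P_j$ on the remaining queries proves the claim. ∎
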